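# Estimating Risk and Noise Level under Gaussian Design without Knowing the Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model $y=X\theta_0+w\in\mathbb R^n$, where $X$ has independent Gaussian rows with known covariance and $p=O(n)$ columns. Someone fits it by least squares with a convex penalty and reports only the fitted vector $\hat\theta$. We show that the out-of-sample risk of $\hat\theta$ and the noise level can be estimated from $X$ and the residual $y-X\hat\theta$. The estimators use three matrix-vector products. They need no knowledge of the penalty, no degrees of freedom and no refitting.

Suppose that the noise is Gaussian, and that the noise variance and the training error are at least a fixed fraction of the test error. In units of the noise variance, the error is then $O(n^{-1/2})$ for the noise level and $O(n^{-1/6})$ for the risk, uniformly over signals and convex penalties. If the penalty was selected from $N\le e^{cn}$ candidates in an unknown, data-dependent way, the rate for the risk is $((1+\log N)/n)^{1/6}$. We prove that this rate is minimax optimal when $p\asymp n$.

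Any noise with a density is allowed at the cost of a logarithm. Under Gaussian noise the estimators remain consistent for non-convex problems whose expected number of stationary points is subexponential. For arbitrary non-convex penalties, no uniformly consistent risk estimator exists.

## 1 Introduction

Consider the linear model

$$y=X\theta_0+w,\tag{1.1}$$

where the rows of $X\in\mathbb R^{n\times p}$ are independent $\mathsf N(0,\Sigma)$ vectors, the noise $w$ is independent of $X$, and $p$ may exceed $n$. A standard estimate of $\theta_0$ is

$$\hat\theta\in\operatorname{argmin}_\theta\ \tfrac12\|y-X\theta\|^2+f(\theta),\tag{1.2}$$

with $f$ convex. The LASSO is the case $f=\lambda\|\cdot\|_1$. To judge the fit, one needs its risk $R=\|\Sigma^{1/2}(\hat\theta-\theta_0)\|^2$ and the noise variance $\sigma^2$. Their sum $\tau^2=\sigma^2+R$ is the test error.

Bayati, Erdogdu and Montanari [BEM13] showed that both can be estimated from data for the LASSO with $\Sigma=I$. With $r=y-X\hat\theta$ and $\mathrm{df}=\|\hat\theta\|_0$, their formulas are, in our normalization,

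$$\tau^2\approx\frac{n\|r\|^2}{(n-\mathrm{df})^2},\qquad R\approx\frac{(2\,\mathrm{df}-p)\|r\|^2+\|X^Tr\|^2}{(n-\mathrm{df})^2}.\tag{1.3}$$

This theory was later made uniform in $\lambda$ [MM21] and extended to correlated designs [CMW23]. Bellec [Bel23] proved such formulas with error $n^{-1/2}$ for strongly convex penalties, for all convex penalties when $p/n$ stays below one, and for the LASSO under sparsity. In that generality $\mathrm{df}$ is Stein's divergence of the map $y\mapsto X\hat\theta$ [Ste81]. Approximate leave-one-out methods also rely on derivatives of the fit [RM20, Bel26]. When no closed form is available, one reruns the solver on perturbed data [RBU08] or differentiates through it [NCB23].

All these methods, like cross-validation, need access to the estimator as a map from data to fits. Sometimes only its output is available. The penalty may encode a proprietary prior or a pretrained denoiser, or it may have been tuned in an undisclosed way. We ask whether the triple $(X,y,\hat\theta)$ by itself reveals the risk.

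This looks doubtful at first. A small residual may indicate either an accurate fit or an overfitted one, and every vector solves (1.2) for some convex $f$. However, a penalty that was fixed before the data were drawn forces a rigid relation between the residual and the design. That relation determines the risk.

We describe the method for $\Sigma=I$. Put $\gamma=p/n$ and compute

$$q_0=\frac r{\|r\|},\quad q_1=\frac{X^Tq_0}{\sqrt n},\quad q_2=\frac{(I-q_0q_0^T)Xq_1}{\sqrt n},\quad q_3=\frac{X^Tq_2}{\sqrt n},$$

$$D_1=\|q_1\|^2-\gamma,\qquad D_2=\|q_1\|^2-\|q_2\|^2,\qquad D_3=\|q_1-q_3\|^2-\gamma\|q_2\|^2.\tag{1.4}$$

Next set

$$\hat d=\operatorname{sign}(D_1D_2+D_3)\sqrt{\max(D_2,0)},\qquad \hat a=1+D_1-\hat d,\qquad \hat\ell=\hat a-\hat d.$$

Our estimators are

$$\hat\tau^2=\frac{\|r\|^2}{n\hat a^2},\qquad \hat\sigma^2=\hat\ell\,\hat\tau^2,\qquad \hat R=(1-\hat\ell)\,\hat\tau^2.\tag{1.5}$$

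Assume that $p=O(n)$, the noise is Gaussian, and $\sigma^2$ and $\|r\|^2/n$ are at least a fixed fraction of $\tau^2$. We prove that $\hat\sigma^2$ has error $O(\sigma^2n^{-1/2})$ and $\hat R$ has error $O(\sigma^2n^{-1/6})$. No sparsity, smoothness or strong convexity is needed. We also prove that the exponent $1/6$ cannot be improved when $p\asymp n$, and we find the exact order of the additional cost of undisclosed tuning.

Several earlier ideas enter our work. For $\hat\theta=0$, the statistic $D_1$ underlies Dicker's moment estimator [Dic14]. Vector approximate message passing represents a convex fit as ridge regression toward an effective center [RSF19, GAK20], which suggests that the residual should have a universal form. Our proof instead inverts the stationarity equation. That change of variables appears in [Zho14, TPM+16] and is a form of the Kac–Rice formula, applied to empirical risks in [AMS25]. We combine it with Gaussian conditioning on matrix-vector products, as in [BM11]. To our knowledge, the identities for $D_2$ and $D_3$, the resulting estimators and the minimax rate are new.

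Section 2 checks the formulas on examples. Section 3 gives the definitions and the distributional formula behind the analysis. Section 4 states the main results. The proofs follow the references.

## 2 Worked Examples

We report no simulations. The following limits, with $\Sigma=I$, can be checked by hand and are not used in the proofs.

**Least squares.** If $\gamma<1$ and $f=0$, then $q_1=0$ and $\hat a=\hat\ell=1-\gamma$. We recover the classical estimators $\hat\sigma^2=\|r\|^2/(n-p)$ and $\hat R=\hat\sigma^2p/(n-p)$.

**A fixed guess.** Suppose that $f$ forces $\hat\theta$ to equal a fixed vector, and let $\varrho=R/\tau^2$. Then $(D_1,D_2,D_3)\to(\varrho,\varrho^2,\varrho^3)$. Hence $\hat a\to1$, and the method detects that there was no overfitting.

**Ridge regression.** Take $p=n$, $\theta_0=0$, $\sigma=1$ and $f=n\|\theta\|^2/2$. Then $r=(I+XX^T/n)^{-1}w$. Under the Marchenko–Pastur law, $(1+\lambda)^{-1}$ has mean $0.6180$ and $(1+\lambda)^{-2}$ has mean $0.4472$. The training error tends to $0.447$ and the risk to $0.171$. The same law gives

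$$(D_1,D_2,D_3)\to(-0.618,\ 0.0557,\ 0.0081).$$

Therefore $\hat d\to-0.236$, $\hat a\to0.618$, $\hat\sigma^2\to1$ and $\hat R\to0.171$.

## 3 Background and Notations

### 3.1 Preliminaries and Definitions

Until Section 4.3 we take $\Sigma=I$. Throughout, $n\ge4$ and $p\le\Gamma n$. Norms are Euclidean for vectors and operator norms for matrices. The constants $C,c>0$ may change from line to line and depend only on $\Gamma$ unless stated otherwise. We set $\operatorname{sign}(0)=1$.

**Definition 1.** A *rule* is a non-random pair of locally Lipschitz maps $\vartheta,g:\mathbb R^p\to\mathbb R^p$. A point $v$ is a *solution* if

$$X^T(y-X\vartheta(v))=g(v)\qquad\text{and}\qquad y\ne X\vartheta(v).$$

We then call $\hat\theta=\vartheta(v)$ a *fit*. A rule is *simple* if its set of solutions is convex for every $(X,y)$.

A locally Lipschitz denoiser $\eta$ and a step size $\alpha>0$ define the rule $\vartheta=\eta$, $g(v)=(v-\eta(v))/\alpha$. Its fits are the fixed points of $\theta\mapsto\eta(\theta+\alpha X^T(y-X\theta))$ with nonzero residual. For a closed proper convex $f$, take $\eta=\operatorname{prox}_f$ and $\alpha=1$. The fits are then exactly the minimizers in (1.2) with nonzero residual.

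This rule is simple whenever $\eta$ is firmly nonexpansive, and so for every convex penalty. Indeed, two solutions satisfy

$$0\le\langle\vartheta(v)-\vartheta(v'),g(v)-g(v')\rangle=-\|X\vartheta(v)-X\vartheta(v')\|^2.$$

All solutions therefore share one residual $r$ and one value $g_*=X^Tr$. They form the intersection of the affine space $\{v:X(v-\alpha g_*)=y-r\}$ with the fixed-point set of the nonexpansive map $\eta+\alpha g_*$, which is convex.

We allow a finite list of rules, all unknown to the statistician.

**Definition 2.** Fix $N\ge1$ and $t\ge1$. We consider two settings.

- **(G)** The noise is $\mathsf N(0,\sigma^2I)$ with $\sigma>0$, and the expected total number of solutions of the listed rules is at most $N$. Put $L=t+\log N$.
- **(D)** The noise has an arbitrary density on $\mathbb R^n$, and the list consists of at most $N$ simple rules. Put $\sigma^2=\|w\|^2/n$ and $L=t+\log(Nn)$.

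In both settings we assume $L\le n$ and write $\varepsilon=\sqrt{L/n}$.

By Theorem 3.1 below, any $N$ convex penalties satisfy the counting condition in (G). Our bounds hold simultaneously for all fits of all listed rules, so the reported fit may be chosen among them in any way.

**Definition 3.** For a fit $\hat\theta$, put $h=\hat\theta-\theta_0$, $R=\|h\|^2$, $\tau^2=\sigma^2+R$, $\varsigma=\operatorname{sign}\langle w,r\rangle$, and

$$\ell=\frac{\sigma^2}{\tau^2},\qquad a=\frac{\varsigma\|r\|}{\sqrt n\,\tau},\qquad d=a-\ell.$$

The fit is *$\kappa$-regular* if $\min(\sigma^2,\|r\|^2/n)\ge\kappa\tau^2$.

Thus $a^2$ is the ratio of training error to test error. Regularity excludes near-interpolation, and it excludes noise that is negligible compared with the risk. By the asymptotics in [BM12], the LASSO is regular in the regime of [BEM13] when the limiting noise level is positive.

### 3.2 The Distribution of the Data Given a Fit

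For $r\neq0$, let the columns of $U_r\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $r^\perp$. Given $v$, $r$ and $Y\in\mathbb R^{(n-1)\times p}$, write $g=g(v)$, $h=\vartheta(v)-\theta_0$ and $s=\|r\|^2$. Define

$$X=rg^T/s+U_rY,\qquad w=r+Xh.\tag{3.1}$$

As $Y$ varies, these are exactly the data for which $v$ is a solution with residual $r$.

**Theorem 3.1.** *Let $X$ have density $\varphi$ and $w$ have density $\psi$. For any rule and any Borel function $F\ge0$,*

$$\mathbb E\sum_{v\text{ solution}}F(v,X,w)=\int F(v,X,w)\,\varphi(X)\psi(w)\,s^{-p/2}|\Delta|\;dv\,dr\,dY.\tag{3.2}$$

*On the right, $(X,w)$ is given by (3.1) and $\Delta=\det\big(\nabla g+(gg^T/s+Y^TY)\nabla\vartheta\big)$. Moreover, a simple rule almost surely has at most one solution.*

Suppose the noise is Gaussian, and put $m=\langle h,g\rangle$. From (3.1),

$$\|X\|_F^2=\|g\|^2/s+\|Y\|_F^2,\qquad \|w\|^2=(s+m)^2/s+\|Yh\|^2.\tag{3.3}$$

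For fixed $v$, the measure that (3.2) induces on $(s,Y)$ is therefore proportional to

$$|\Delta|\;\nu(ds)\,P_M(dY),\qquad \nu(ds)=s^{(n-p)/2-1}\exp\Big(-\frac b{2s}-\frac s{2\sigma^2}\Big)ds.\tag{3.4}$$

Here $b=\|g\|^2+m^2/\sigma^2$. Under $P_M$, the rows of $Y$ are independent $\mathsf N(0,M)$ vectors, where

$$M=(I+hh^T/\sigma^2)^{-1}=I-hh^T/\tau^2.$$

So the part of the design orthogonal to the residual has reduced variance along the unknown error $h$. The statistics $D_2$ and $D_3$ measure this reduction. Given $(h,g)$, the unknown rule enters only through $|\Delta|$. We will show that this factor has too low a degree in the relevant variables to affect concentration.

## 4 Main Results

### 4.1 Standard Gaussian Design Model

For a symmetric $p\times p$ matrix $Q$, define

$$D_Q=\langle q_1-q_3,\,Q(q_1-q_3)\rangle-\|q_2\|^2\operatorname{Tr}(Q)/n.$$

In particular $D_I=D_3$.

**Theorem 4.1.** *Assume (G) or (D), and fix a symmetric $Q$ with $\|Q\|\le1$. With probability at least $1-Ce^{-t}$, we have $\|X\|\le C\sqrt n$, and every fit satisfies $|a|\le C$ and*

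$$|D_1-(a+d-1)|\le C\varepsilon/\ell,\qquad |D_2-d^2|\le C\varepsilon,\qquad |D_3-d^2(1-\ell)|\le C\varepsilon,\tag{4.1}$$

$$\big|D_Q-d^2\langle h,Qh\rangle/\tau^2\big|\le C\varepsilon,\qquad \big|\varsigma\langle q_1,h\rangle/\tau+d\big|\le C\varepsilon.\tag{4.2}$$

**Remark 1.** Substituting $1-\mathrm{df}/n$ for $a$ in the first relation of (4.1) gives back (1.3). The other two relations supply the information that the degrees of freedom would have provided.

**Theorem 4.2.** *Fix $\kappa\in(0,1)$ and let the constants depend on $(\Gamma,\kappa)$. If $\varepsilon\le c$, then on the event of Theorem 4.1 every $\kappa$-regular fit satisfies*

$$|\hat\sigma^2-\sigma^2|\le C\sigma^2\varepsilon,\qquad |\hat R-R|\le C\sigma^2\varepsilon^{1/3}.$$

*If in addition $|d|\ge C\varepsilon^{1/3}$, then $|\hat R-R|\le C\sigma^2\varepsilon/|d|$.*

For one convex penalty and Gaussian noise, the two rates are $n^{-1/2}$ and $n^{-1/6}$. The risk is also estimated at rate $n^{-1/2}$ when $d$ stays away from zero. Setting (G) does not require convexity: the estimators are consistent at all regular fits whenever the expected number of solutions is $e^{o(n)}$.

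The same statistics can be used to improve the reported fit.

**Corollary 4.3.** *Under the conditions of Theorem 4.2, let $\hat\theta$ be a $\kappa$-regular fit with $\|q_1\|^2\ge\kappa$, and put*

$$\tilde\theta=\hat\theta+\frac{\hat d}{\hat a\|q_1\|^2}\,\frac{X^Tr}{n}.$$

*Then $\|\tilde\theta-\theta_0\|^2\le R-\tau^2d^2/\|q_1\|^2+C\sigma^2\varepsilon^{2/3}$.*

### 4.2 Lower Bounds

By (4.1), the pair $(D_2,\,D_1D_2+D_3)$ lies near the cusp $(d^2,2d^3)$. The sign of $d$ is thus visible only at third order, which explains the exponent $1/6$. Moment matching produces similar exponents for finite mixtures [HK18]. The next theorem shows that no statistic of $(X,y,\hat\theta)$ avoids this loss, even when $\sigma$ is known.

**Theorem 4.4.** *Let $\Gamma^{-1}\le p/n\le\Gamma$ and $w\sim\mathsf N(0,I)$. There are $c,\kappa,n_0>0$, depending only on $\Gamma$, with the following property. Let $n\ge n_0$, let $1\le N\le e^n$ be an integer, and let $T(X,y,\hat\theta)$ be any estimator. Then there exist $\theta_0\in\mathbb R^p$, at most $N$ convex quadratic penalties, and a randomized selection $\hat\theta$ among their fits, such that*

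$$\mathbb P\Big(|T-R|\ge c\Big(\frac{1+\log N}{n}\Big)^{1/6}\ \text{ and }\ \hat\theta\text{ is }\kappa\text{-regular}\Big)\ge\frac13.$$

Theorems 4.2 and 4.4 match up to constants. For Gaussian noise, $p\asymp n$, sufficiently small $\kappa$ and $\log N\le cn$, the minimax rate over unrestricted signals and $\kappa$-regular fits is $((1+\log N)/n)^{1/6}$.

Some restriction on the penalty is necessary, even for global minimizers.

**Proposition 4.5.** *Let $w\sim\mathsf N(0,I)$. For every estimator $T(X,y,\hat\theta)$ there are $\theta_0$ and a non-random, possibly non-convex penalty $f:\mathbb R^p\to\mathbb R\cup\{\infty\}$ whose global minimizer in (1.2) satisfies*

$$\mathbb P(|T-R|\ge\gamma/10)\ge1/20.$$

### 4.3 General Gaussian Design Model

Now let $\Sigma$ be known and invertible, with no bound on its condition number. Compute all statistics with $X\Sigma^{-1/2}$ in place of $X$. For a fixed matrix $V$, put

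$$Q=\Sigma^{-1/2}V^TV\Sigma^{-1/2},\qquad \hat R_V=\hat\tau^2D_Q/D_2.$$

**Theorem 4.6.** *Theorems 4.1 and 4.2 hold for the design $X\Sigma^{-1/2}$, with $h=\Sigma^{1/2}(\hat\theta-\theta_0)$ and $R=\|h\|^2$. Under the conditions of Theorem 4.2, with probability at least $1-Ce^{-t}$, every $\kappa$-regular fit with $d^2\ge C\varepsilon$ also satisfies*

$$\big|\hat R_V-\|V(\hat\theta-\theta_0)\|^2\big|\le C\|Q\|\,\sigma^2\varepsilon/d^2.$$

The choice $V=I$ gives the $\ell_2$ risk under correlated design. For general $V$ we make no claim when $d^2$ is of order $\varepsilon$ or smaller. We do not treat unknown $\Sigma$ or non-Gaussian designs.

# Supplementary Material

## 5 Proof of Main Results

We need two concentration lemmas, one for each variable in (3.4). They are proved in Section 6. Theorem 3.1 is proved in Section 7, and the standard facts (F1)–(F4) are stated in Section 8.

**Lemma 5.1.** *Let $\nu$ be as in (3.4), with $b\ge0$, and let $1\le L\le n$. Let $\alpha_0,\alpha_1\in\mathbb R$ be such that the measure $|\alpha_0+\alpha_1/s|\,\nu(ds)$ is finite. Put*

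$$\Psi=n-p+b/s-s/\sigma^2,\qquad B=n+p+b/s+s/\sigma^2.$$

*Then all but a fraction $Ce^{-L}$ of its mass satisfies*

$$|\Psi|\le20\sqrt{LB}.\tag{5.1}$$

**Lemma 5.2.** *Fix $h,x\in\mathbb R^p$, matrices $A_0,A_1\in\mathbb R^{p\times p}$, a symmetric $Q$ with $\|Q\|\le1$, and $1\le L\le n$. Put $x'=Yx/\sqrt n$ and $x''=Y^TYx/n$. All but a fraction $Ce^{-L}$ of the mass of $|\det(A_0+Y^TYA_1)|\,P_M(dY)$ satisfies*

$$\big|\|Yh\|^2/n-\ell R\big|\le C\varepsilon\ell R,\tag{5.2}$$

$$\big|\|x\|^2-\|x'\|^2-\langle x,h\rangle^2/\tau^2\big|\le C\varepsilon\|x\|^2,\tag{5.3}$$

$$\Big|\langle x-x'',Q(x-x'')\rangle-\|x'\|^2\frac{\operatorname{Tr}Q}{n}-\frac{\langle x,h\rangle^2\langle h,Qh\rangle}{\tau^4}\Big|\le C\varepsilon\|x\|^2.\tag{5.4}$$

### 5.1 Upper bounds

**Proof of Theorem 4.1 in setting (G).** In the coordinates (3.1), $q_1=g/\sqrt{ns}$ depends only on $(v,s)$. Taking $x=q_1$ gives $\|q_2\|=\|x'\|$ and $q_3=x''$. Call a solution *typical* if (5.1)–(5.4) hold with this $x$, both for $Q$ and for the identity matrix.

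For fixed $(v,Y)$, the determinant $\Delta$ is affine in $1/s$, because $gg^T\nabla\vartheta$ has rank at most one. The mass in $s$ is finite for almost every $(v,Y)$, because the expected number of solutions is finite. So Lemma 5.1 applies. For fixed $(v,s)$, Lemma 5.2 applies.

By (3.2), (3.4) and Fubini's theorem, the expected number of atypical solutions is at most $CNe^{-L}=Ce^{-t}$. Together with (F1) and (F2), this shows that with probability at least $1-Ce^{-t}$ all solutions are typical and

$$\|X\|\le C\sqrt n,\qquad \big|\|w\|^2/(n\sigma^2)-1\big|\le C\varepsilon.\tag{5.5}$$

The rest of the argument is deterministic. Since $r=w-Xh$, (5.5) bounds $|a|$, $|d|$ and $\|q_1\|$ by a constant. Put

$$\ell_0=\frac{|\langle q_0,w\rangle|}{\sqrt n\,\tau},\qquad d_0=a-\ell_0.$$

Since $\langle q_0,w\rangle=\|r\|+\sqrt n\langle q_1,h\rangle$, we have the exact identity

$$d_0=-\varsigma\langle q_1,h\rangle/\tau.\tag{5.6}$$

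By (3.3), (5.2) and (5.5),

$$\ell_0^2=\frac{\|w\|^2-\|Yh\|^2}{n\tau^2}=\ell-\ell(1-\ell)+O(\varepsilon\ell)=\ell^2+O(\varepsilon\ell).$$

Hence $|d_0-d|=|\ell_0-\ell|\le|\ell_0^2-\ell^2|/\ell\le C\varepsilon$. Now (5.6), (5.3) and (5.4) give (4.2) and the last two bounds in (4.1).

For the first bound, note that $\|g\|^2/(ns)=\|q_1\|^2$, $m^2/(ns\sigma^2)=d_0^2/\ell$ and $s/(n\sigma^2)=a^2/\ell$. Thus

$$\Psi/n=1+D_1-(a^2-d_0^2)/\ell,\qquad B/n\le C/\ell.$$

By (5.1), $1+D_1=(a^2-d^2)/\ell+O(\varepsilon/\ell)$. Since $a-d=\ell$, the main term equals $a+d$. ∎

**Proof of Theorem 4.1 in setting (D).**

*Reduction.* Replacing $(X,w)$ by $(OX,Ow)$, with $O$ an independent Haar rotation, changes none of the quantities in the theorem. So we may assume that $\psi$ is spherically symmetric.

By conditioning on one of countably many shells, we may also assume that $n\sigma_1^2\le\|w\|^2<(n+1)\sigma_1^2$ for a constant $\sigma_1>0$. Replacing $\sigma$ by $\sigma_1$ changes $\ell$, $a$ and $\tau$ by factors $1+O(1/n)$, so we write $\sigma$ for $\sigma_1$. Then (5.5) holds with probability at least $1-e^{-L}$.

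Write $\psi(w)=\Lambda(\|w\|^2)\psi_\sigma(w)$, where $\psi_\sigma$ is the $\mathsf N(0,\sigma^2I)$ density. The $\chi_n^2$ density is at least $c/\sqrt n$ on $[n,n+1]$, so

$$\int\Lambda(z)\,dz\le C\sigma^2\sqrt n.\tag{5.7}$$

Let $\mu$ be the measure (3.2) for the noise density $\psi_\sigma$, summed over the rules. The rules are simple, so $\mu$ has mass at most $N$. By the preceding proof, its atypical part has mass at most $CNe^{-L}$. The measure (3.2) for the actual noise is $\Lambda(\|w\|^2)\mu$.

*Fits with $R\ge\sigma^2/n$.* Write $Y=ZM^{1/2}$ and $\omega=\|Zh\|^2/R$, so that $\|Yh\|^2=\ell R\omega$. Disintegrate $\mu$ by fixing $v$, $r$, the restriction of $Z$ to $h^\perp$, and the direction of $Zh$. On each such fiber, the law $\pi$ of $\omega$ is the $\chi^2_{n-1}$ law reweighted by $|P(\sqrt\omega)|$, for a polynomial $P$ of degree at most two; see (6.1).

The $\chi_{n-1}$ density is bounded below on $[\sqrt n-1,\sqrt n]$. Equivalence of norms on quadratic polynomials therefore gives

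$$|P(z)|\le C(1+|z-\sqrt n|)^2\,\mathbb E|P(\chi_{n-1})|.$$

The $\chi^2_{n-1}$ density is at most $Cn^{-1/2}$. Its logarithm is 1-strongly concave as a function of $\sqrt\omega$, with maximum at $\sqrt{n-3}$. It follows that

$$\frac{d\pi}{d\omega}\le Cn^{-1/2}\exp\big(-(\sqrt\omega-\sqrt n)^2/4\big).\tag{5.8}$$

Choose a constant $A\ge2$ so large that the window $J=\{|\sqrt\omega-\sqrt n|\le A\sqrt L\}$ has $\pi(J)\ge1/2$.

Call a point *bad* if $\|Y\|\le C\sqrt n$ and it violates either (5.1) or one of (5.2)–(5.4) with a sufficiently enlarged constant. Moving $\omega$ within $J$ changes $Y$ by $O(\varepsilon\sqrt n)$ in operator norm. Starting from a point with $\|Y\|\le C\sqrt n$, this changes the left sides of (5.2)–(5.4) by at most a constant times their right sides. It leaves (5.1) unchanged. So if $J$ contains a bad point, all of $J$ is atypical and $\pi(\text{atypical})\ge1/2$.

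On the fiber, $\|w\|^2$ equals a constant plus $\ell R\omega$. Also $\sigma^2/(\ell R)=\tau^2/R\le n+1$. Apply (5.7) and (5.8) separately inside and outside $J$ to obtain

$$\int\Lambda(\|w\|^2)\mathbf 1_{\rm bad}\,d\pi\le Cn\big(\pi(\text{atypical})+e^{-L}\big).$$

After integrating over fibers, the expected number of bad solutions with $R\ge\sigma^2/n$ is at most $CnNe^{-L}=Ce^{-t}$. On the event (5.5), the deterministic argument of setting (G) applies to every solution that is not bad.

*Fits with $R<\sigma^2/n$.* On (5.5) we have $\|r-w\|\le C\sigma$. Hence $q_0-w/\|w\|$, $a-1$, $\ell-1$, $d$ and $\|h\|/\tau$ are all $O(n^{-1/2})$. The statistics are Lipschitz functions of $q_0$ when $\|X\|\le C\sqrt n$.

It remains to show that they are $O(\varepsilon)$ at $q_0=w/\|w\|$, which is a uniform direction independent of $X$. This is the case $\vartheta\equiv\theta_0$, $g(v)=v$ of setting (G). ∎

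**Proof of Theorem 4.2.** Regularity gives $\ell\ge\kappa$ and $a^2\ge\kappa$. By (4.1) and $a=\ell+d$,

$$\hat d^2=d^2+O(\varepsilon),\qquad D_1D_2+D_3=2d^3+O(\varepsilon).$$

Let $C_1$ be a large constant. If $|d|\ge C_1\varepsilon^{1/3}$, then $\hat d$ has the sign of $d$, and so $|\hat d-d|\le C\varepsilon/|d|$. Otherwise $|\hat d-d|\le2|d|+C\sqrt\varepsilon\le C\varepsilon^{1/3}$.

Let $e=\varepsilon/|d|$ in the first case and $e=\varepsilon^{1/3}$ in the second. In both cases $c\varepsilon\le e\le C\varepsilon^{1/3}$ and $d^2e\le C\varepsilon$. The first bound in (4.1) now gives

$$|\hat d-d|+|\hat a-a|+|\hat\ell-\ell|\le Ce.\tag{5.9}$$

For $\varepsilon\le c$, this keeps $|\hat a|$ and $\hat\ell$ bounded away from zero. Therefore $\hat\tau^2/\tau^2=a^2/\hat a^2=1+O(e)$. Since $R=(1-\ell)\tau^2$ and $\tau^2\le\sigma^2/\kappa$, both bounds on $\hat R$ follow.

For the noise level, the leading errors cancel. We have $\hat\sigma^2/\sigma^2=(a^2/\ell)/(\hat a^2/\hat\ell)$ and the exact identities

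$$\frac{a^2}{\ell}=a+d+\frac{d^2}\ell,\qquad \frac{\hat a^2}{\hat\ell}=1+D_1+\frac{\hat d^2}{\hat\ell}.$$

These two quantities differ by $O(\varepsilon+d^2e)=O(\varepsilon)$, and the first is at least $\kappa$. ∎

**Proof of Corollary 4.3.** Put $k=\hat d\,a/\hat a$. Then $\tilde\theta-\hat\theta=\varsigma\tau k\,q_1/\|q_1\|^2$, and (5.6) gives

$$\|\tilde\theta-\theta_0\|^2=R+\tau^2\,\frac{(k-d_0)^2-d_0^2}{\|q_1\|^2}.$$

Here $d_0=d+O(\varepsilon)$ by (4.2), and $k=d+O(\varepsilon^{1/3})$ by (5.9). ∎

**Proof of Theorem 4.6.** The design $X\Sigma^{-1/2}$, the signal $\Sigma^{1/2}\theta_0$ and the rule $(\Sigma^{1/2}\vartheta,\Sigma^{-1/2}g)$ have the same solutions and residuals as the original problem. This proves the first claim.

Apply (4.2) to $Q/\|Q\|$. If $d^2\ge C\varepsilon$, then $D_2\ge d^2/2$, and so

$$D_Q/D_2=\langle h,Qh\rangle/\tau^2+O(\|Q\|\varepsilon/d^2).$$

Finally, $\langle h,Qh\rangle=\|V(\hat\theta-\theta_0)\|^2$, and $\hat\tau^2/\tau^2=1+O(e)$ with $e\le C\varepsilon/d^2$. ∎

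### 5.2 Lower bounds

**Proof of Theorem 4.4.** Put $S=X^TX/n$, $K=XX^T/n$ and

$$u=c_0\big((1+\log N)/n\big)^{1/6}.$$

The constant $c_0$ is small, and in particular $u\le1/5$. For the penalty $f(\theta)=\frac n{2k}\|\theta-\theta_0+z\|^2$, the stationarity equation gives

$$r=(I+kK)^{-1}(w+Xz),\qquad h=(I+kS)^{-1}(kX^Tw/n-z).\tag{5.10}$$

*Step 1: two models with the same law of $(X,r)$.* Define

$$F_\pm(\lambda)=\frac{1+(1\pm2u)\lambda}{(1+(1\pm u)\lambda)^2}.$$

With $x=u\lambda/(1+\lambda)$, expansion gives

$$\frac{F_+(\lambda)}{F_-(\lambda)}=\frac{(1+2x)(1-x)^2}{(1-2x)(1+x)^2}=\frac{1-3x^2+2x^3}{1-3x^2-2x^3}\in[1,\,1+5x^3].$$

Define $\beta$ by $1+\lambda\beta(\lambda)=(1+(1-u)\lambda)^2F_+(\lambda)$ and $\beta(0)=1-2u$. The last display implies

$$0\le\beta(\lambda)-(1-2u)\le5u^3\qquad\text{for all }\lambda\ge0.\tag{5.11}$$

Consider the following two models.

- Model $+$: take $k=1+u$ and $z\sim\mathsf N(0,(1+2u)I/n)$.
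- Model $-$: take $k=1-u$ and, given $X$, draw $z$ from $\Pi_X=\mathsf N(0,\beta(S)/n)$.

By (5.10), in both models the law of $r$ given $X$ is $\mathsf N(0,F_+(K))$.

In both models, draw $\theta_0\sim\mathsf N(0,A^2I)$ independently of $(X,w,z)$. Observing $(X,y,\hat\theta)$ is equivalent to observing $(X,r,\theta_0+h)$. As $A\to\infty$, the total variation distance between the law of this triple and that of $(X,r,\theta_0)$ tends to zero. Fix $A$ so large that the observations in the two models are within distance $0.01$.

*Step 2: realizing model $-$ with $N$ fixed penalties.* The center in model $-$ depends on $X$. We simulate it by importance resampling; compare [CD18]. Draw $z_1,\dots,z_N$ independently from $\Pi=\mathsf N(0,(1-2u)I/n)$, and independently of everything else. Select $z_j$ with probability proportional to $W_j=(d\Pi_X/d\Pi)(z_j)$.

In an eigenbasis of $S$, the variances of $\Pi_X$ and $\Pi$ have ratios $1+e_i$, where $0\le e_i\le10u^3$ by (5.11). Hence

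$$\mathbb E[W_1^2\mid X]=\prod_{i=1}^p(1-e_i^2)^{-1/2}\le e^{Cpu^6}\le(eN)^{c_1},\qquad c_1=Cc_0^6.$$

For $0\le G\le1$, the averages $\sum_jW_jG(z_j)/\sum_jW_j$ and $N^{-1}\sum_jW_jG(z_j)$ differ by at most $|N^{-1}\sum_jW_j-1|$. The second average has conditional mean $\int G\,d\Pi_X$. So, given $X$, the total variation distance between the law of the selected vector and $\Pi_X$ is at most

$$\sqrt{\big((eN)^{c_1}-1\big)/N}.$$

If $c_0$ is small, this is below $0.01$ for every $N\ge1$.

*Step 3: the risks are separated.* Given $X$, the vector $h$ is a centered Gaussian in each model, with covariance of norm at most $C/n$. Thus $\operatorname{Var}(R\mid X)\le C/n$. Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $S$. By (5.10) and (5.11), the conditional means of $R$ are

$$R_\pm(X)=\frac1n\sum_{i=1}^pH(\pm u,\lambda_i)+O(u^3),\qquad H(u,\lambda)=\frac{1+2u+(1+u)^2\lambda}{(1+(1+u)\lambda)^2}.$$

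For $|u|\le1/5$ and $k=1+u$,

$$\partial_uH=\frac2{(1+k\lambda)^2}-\frac{2u\lambda}{(1+k\lambda)^3}\ge\frac1{(1+2\lambda)^2}.$$

The event $\operatorname{Tr}S\le2p$ has probability $1-o(1)$. On it, Jensen's inequality gives

$$R_+-R_-\ge2u\gamma/25-Cu^3\ge c_2u.$$

Since $u\ge c_0n^{-1/6}$, Chebyshev's inequality gives $|R-R_\pm|\le c_2u/4$ with probability $1-o(1)$ in model $\pm$.

Also $0.9\le(1+\lambda)F_+(\lambda)\le1$. Jensen's and Chebyshev's inequalities then give $\|r\|^2/n\ge c$ and $R\le C$ with probability $1-o(1)$. So the fit is $\kappa$-regular with probability $1-o(1)$, for a $\kappa$ that depends only on $\Gamma$.

*Step 4: conclusion.* Consider the test that compares $T$ with $(R_+(X)+R_-(X))/2$. By Step 1, it errs with probability at least $0.49$ in one of the two models. On the events of Step 3, an error forces $|T-R|\ge c_2u/4$. Replacing model $-$ by the construction of Step 2 costs at most $0.01$.

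For large $n$, the event in the theorem therefore has probability above $1/3$ on average over $\theta_0$ and the centers. These are independent of $(X,w)$, so some fixed choice of them attains the bound. ∎

**Proof of Proposition 4.5.** Draw $\theta_0$ uniformly from the cube $\{\pm n^{-1/2}\}^p$. In the first model, $f$ is zero at $\theta_0$ and infinite elsewhere. Then $\hat\theta=\theta_0$ and $R=0$.

In the second model, $f$ is infinite off the cube. On the cube, $f(\theta)=-G_\theta$ for independent standard Gumbel variables $G_\theta$. By the Gumbel-max identity, $\hat\theta$ is a draw from the posterior of $\theta_0$ given $(X,y)$. So $(X,y,\hat\theta)$ has the same law in both models.

Let $\Phi$ be the normal distribution function and $X_j$ the $j$th column of $X$. Even given all other coordinates of $\theta_0$, any guess of the $j$th coordinate is wrong with probability at least

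$$\mathbb E\,\Phi(-\|X_j\|/\sqrt n)\ge\Phi(-1)>0.15.$$

So in the second model, with probability at least $1/10$, at least $p/20$ coordinates are wrong. In that case $R\ge\gamma/5$. The probabilities of $|T-R|\ge\gamma/10$ in the two models therefore sum to at least $1/10$. One of them is at least $1/20$, and we can fix $(\theta_0,f)$ attaining this bound. ∎

## 6 Proof of Auxiliary Lemmas

**Proof of Lemma 5.1.** We may assume that the mass is positive. In the variable $x=\log s$, the density is $|P(x)|e^{-V(x)}$, where $P(x)=\alpha_0+\alpha_1e^{-x}$ and

$$V(x)=-\frac{n-p}2x+\frac b2e^{-x}+\frac{e^x}{2\sigma^2}.$$

We have $V'=-\Psi/2$, $0\le V''\le B/2$ and $B(x+z)\le e^{|z|}B(x)$. Finite mass forces $b>0$ or $n>p$, so $V$ has a minimizer.

Let $x_1$ be the infimum of the set where $V'>10\sqrt{LB}$. It is finite, since the set lies to the right of the minimizer. Put $u=\sqrt{L/B(x_1)}\le1$. On $[x_1-2u,\infty)$,

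$$V'\ge(10-e^2)\sqrt{LB(x_1)}\ge2L/u.$$

Let $I=[x_1-2u,x_1-u]$, and let $\bar P$ be the average of $|P|$ on $I$. The mass of $I$ is at least $u\bar Pe^{-V(x_1)+2L}$.

The function $P$ is affine in the variable $e^{-(x-x_1)}$. In this variable, $I$ has length of order $u$ and lies within $O(u)$ of $1$. Consequently

$$|P(x_1+z)|\le C\bar P\,(1+|z|/u)\,e^{|z|}\qquad\text{for all }z\in\mathbb R.$$

The mass of $[x_1,\infty)$ is thus at most

$$C\bar Pe^{-V(x_1)}\int_0^\infty(1+z/u)\,e^{z-2Lz/u}\,dz\le Cu\bar Pe^{-V(x_1)}.$$

This is at most $Ce^{-2L}$ times the mass of $I$. The set where $V'<-10\sqrt{LB}$ is handled in the same way, with left and right exchanged. ∎

**Proof of Lemma 5.2.** Write $Y=ZM^{1/2}$, where $Z$ is a standard Gaussian matrix under $P_M$. Put $u=M^{1/2}x$, so that $\|u\|^2=\|x\|^2-\langle x,h\rangle^2/\tau^2$.

*Step 1: the unweighted measure.* We show that each bound fails with $P_M$-probability at most $Ce^{-2L}$. Since $Mh=\ell h$, we have $\|Yh\|^2\sim\ell R\chi^2_{n-1}$. Also $\|Yx\|^2\sim\|u\|^2\chi^2_{n-1}$. So (F2) gives (5.2) and (5.3).

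For (5.4), assume $u\neq0$. In distribution,

$$Z^TZu=\omega u+\sqrt\omega\,\|u\|\,(I-uu^T/\|u\|^2)\zeta,$$

where $\omega=\|Zu\|^2/\|u\|^2\sim\chi^2_{n-1}$, and $\zeta\sim\mathsf N(0,I_p)$ is independent of $\omega$. Outside probability $Ce^{-2L}$ we have

$$|\omega/n-1|\le C\varepsilon,\qquad \|\zeta\|\le C\sqrt n,\qquad |\langle u,\zeta\rangle|\le C\sqrt L\,\|u\|.$$

On this event, up to a vector of norm $O(\varepsilon\|x\|)$,

$$x-x''=\frac{\langle x,h\rangle}{\tau^2}\,h-\frac{\|u\|}{\sqrt n}M^{1/2}\zeta.$$

Expand the quadratic form in $Q$. The cross term is a centered Gaussian with standard deviation $O(\|x\|^2/\sqrt n)$. By (F2), and because $|\operatorname{Tr}Q(I-M)|\le1$, the term quadratic in $\zeta$ equals $\|u\|^2\operatorname{Tr}(Q)/n+O(\varepsilon\|x\|^2)$. Replacing $\|u\|^2$ by $\|x'\|^2$ gives (5.4).

*Step 2: the weight.* Write

$$\Delta=\det(A_0+Y^TYA_1)=\det\begin{pmatrix}A_0&-Y^T\\ YA_1&I\end{pmatrix}.\tag{6.1}$$

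If $Z$ moves along a line whose direction has rank one, the block matrix moves along a line whose direction has rank at most two. So $\Delta$ has degree at most two on that line. In particular, for fixed $Z_0$ and $e$, both $\Delta(Z_0+\zeta e^T)$ and $\Delta(Z_0+e\zeta^T)$ are polynomials of degree at most two in $\zeta$.

Let $\mathcal F_0$ be the trivial $\sigma$-field. Let $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$ be generated by revealing $Zh$, $Zu$ and $Z^TZu$ in this order. The failure event $E$ belongs to $\mathcal F_3$.

Suppose that step $j$ reveals something new. Then, conditionally on $\mathcal F_{j-1}$, we can write $Z=Z_0+\zeta e^T$ or $Z=Z_0+e\zeta^T$. Here $e$ is $\mathcal F_{j-1}$-measurable, $\zeta$ is Gaussian and independent of $Z_0$, and $\mathcal F_j=\mathcal F_{j-1}\vee\sigma(\zeta)$. Explicitly:

- In the first two steps, $e$ is the corresponding Gram–Schmidt vector of $(h,u)$, and $\zeta=Ze$.
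- In the third step, $e=Zu/\|Zu\|$, and $\zeta$ is the projection of $Z^Te$ onto $\{h,u\}^\perp$.

Put $W_j=\mathbb E[\,|\Delta|\mid\mathcal F_j]$. Minkowski's inequality and (F3) give

$$\mathbb E[W_j^2\mid\mathcal F_{j-1}]^{1/2}\le\mathbb E_{Z_0}\|\Delta\|_{L^2(\zeta)}\le9\,\mathbb E_{Z_0}\|\Delta\|_{L^1(\zeta)}=9W_{j-1}.$$

The resulting bound is trivial for a step that reveals nothing. Hence $\|W_3\|_{L^2}\le9^3\,\mathbb E|\Delta|$. By Cauchy–Schwarz and Step 1,

$$\mathbb E[\,|\Delta|\mathbf 1_E]=\mathbb E[W_3\mathbf 1_E]\le9^3P_M(E)^{1/2}\,\mathbb E|\Delta|\le Ce^{-L}\,\mathbb E|\Delta|.\qquad∎$$

## 7 Proof of the Distributional Formula

**Proof of Theorem 3.1.** Split $\mathbb R^n\setminus\{0\}$ into two Borel sets, each contained in an open set on which $U_r$ can be chosen smooth. On each piece, (3.1) defines a locally Lipschitz map $\Theta:(v,r,Y)\mapsto(X,w)$ between spaces of dimension $n(p+1)$. Over both pieces, the preimages of $(X,w)$ correspond bijectively to the solutions $v$, through $r=w-Xh$ and $Y=U_r^TX$.

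By (F4), it suffices to show that the absolute Jacobian of $\Theta$ is $s^{-p/2}|\Delta|$ wherever $\vartheta$ and $g$ are differentiable. The Jacobian depends only on the values and first derivatives of these maps at $v$, and it does so continuously. We may therefore assume that both maps are affine and that $\nabla g$ is invertible.

In that case $\Theta$ factors as $(v,r,Y)\mapsto(X,r)\mapsto(X,w)$. For fixed $r$, the rows of $X$ in the basis $(r/\|r\|,U_r)$ are $g(v)^T/\sqrt s$ and the rows of $Y$. So the first map has absolute Jacobian $s^{-p/2}|\det\nabla g|$.

The second map is $w=r+X\big(\vartheta(g^{-1}(X^Tr))-\theta_0\big)$. Its Jacobian is

$$\det\big(I_n+X\nabla\vartheta(\nabla g)^{-1}X^T\big)=\det\big(I_p+X^TX\nabla\vartheta(\nabla g)^{-1}\big).$$

Multiplying the two Jacobians and using $X^TX=gg^T/s+Y^TY$ proves (3.2).

Finally, (F4) shows that almost every $(X,w)$ has finitely many preimages in any fixed compact subset of the domain. So almost surely there are at most countably many solutions. A countable convex set has at most one point, which proves the claim about simple rules. ∎

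## 8 Standard Facts

For (F1) and (F2) see [BLM13], for (F3) see [Jan97], and for (F4) see [EG15].

**(F1)** A standard Gaussian $n\times p$ matrix has operator norm at most $\sqrt n+\sqrt p+\sqrt{2L}$ with probability at least $1-e^{-L}$.

**(F2)** If $\zeta$ is a standard Gaussian vector and $A$ is symmetric, then with probability at least $1-2e^{-L}$,

$$|\langle\zeta,A\zeta\rangle-\operatorname{Tr}A|\le2\|A\|_F\sqrt L+2\|A\|L.$$

**(F3)** A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^4}\le3\|P\|_{L^2}$. Combined with Hölder's inequality $\|P\|_{L^2}\le\|P\|_{L^1}^{1/3}\|P\|_{L^4}^{2/3}$, this gives $\|P\|_{L^2}\le9\|P\|_{L^1}$.

**(F4)** (Area formula.) If $\Theta$ is a locally Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$, and $G\ge0$ is Borel, then

$$\int G(x)\,|\det\nabla\Theta(x)|\,dx=\int\sum_{x\in\Theta^{-1}(z)}G(x)\,dz.$$
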